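# A SIMPLER PROOF OF TSENG'S EXISTENCE RESULTS FOR SEARCH DIRECTIONS IN THE MONOTONE SEMI-DEFINITE LCP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tseng showed that the linear system defining an interior-point search direction is uniquely solvable for all monotone data exactly when a certain composite mapping is strictly monotone. From this he recovered the sufficient conditions of Shida, Shindoh, and Kojima and of Monteiro and Zanjacomo for the Alizadeh–Haeberly–Overton (AHO) direction at positive definite iterates. We give a simpler proof. A one-line formula replaces the spectral construction in the characterization, and a single inequality between real numbers replaces the matrix norm estimates for the Monteiro–Zanjacomo condition. The same proof raises the constant in that condition from 1/2 to 4/5, in the operator norm. This constant is best possible for the monotone LCP when some diagonal block has size at least 3. Tseng's criterion for $2\times2$ matrices follows by completing two squares.

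## 1 Introduction

The AHO direction [1] for the monotone semi-definite linear complementarity problem (LCP) can fail to exist even at positive definite iterates. Two classical conditions rule this out. One is the semi-definiteness condition of Shida, Shindoh, and Kojima [5] (also see [6]), and the other is the centrality condition of Monteiro and Zanjacomo [4]. Tseng [7] derived both from a characterization of unique solvability modeled on a lemma in [5], and his derivation is the shortest we know. Both conditions were later strengthened by Tunçel and Wolkowicz [8]. Our aim is to simplify the proof of Tseng's main result, by which we mean the characterization together with its application to the AHO direction [7, Cor. 1 and Prop. 2]. His other two propositions are also proved below.

Fix a block-diagonal pattern for $n\times n$ real matrices. We write $\mathcal S$ for the symmetric matrices with this pattern and $\mathcal S_{++}$ for the positive definite ones, and we set $\langle x,y\rangle:=\mathrm{tr}[x^Ty]$ and $\|x\|:=\langle x,x\rangle^{1/2}$. A linear mapping $M:\mathcal S\to\mathcal S$ is *monotone* if $\langle w,Mw\rangle\ge0$ for all $w$, and *strictly monotone* if the inequality is strict for $w\ne0$. Its adjoint is $M^*$. Given linear mappings $A,B,M$ on $\mathcal S$, with $M$ monotone, and $r,s\in\mathcal S$, a search direction is a pair $(u,v)\in\mathcal S\times\mathcal S$ satisfying

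$$Au+Bv=r,\qquad Mu-v=-s. \tag{1}$$

The AHO direction at $(x,y)\in\mathcal S_{++}\times\mathcal S_{++}$ comes from the self-adjoint mappings

$$Au:=\tfrac12(yu+uy),\qquad Bv:=\tfrac12(xv+vx). \tag{2}$$

First, for invertible $B$, we prove that (1) is uniquely solvable for all monotone $M$ and all $s$ exactly when $AB^*$ is strictly monotone (see Prop. 1). For necessity, Tseng splits $AB^*$ into self-adjoint and skew parts, diagonalizes the former, cancels its non-positive eigenvalues, and transforms the result back through $B$. We write down $M$ directly from one vector at which strict monotonicity fails. No eigenvalues are involved.

Second, we verify strict monotonicity for (2) under either classical condition (see Prop. 2). For the centrality condition, Tseng treats $x^{1/2}yx^{1/2}$ as a perturbation of a multiple of the identity and bounds the error by two trace inequalities. We use the scalar inequality (4), a weighted form of $(\alpha+\beta)^2\ge4\alpha\beta$. There is then no error term to estimate, and the constant comes out as 4/5 instead of 1/2. Invertibility of $A$ and $B$ needs no separate argument.

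Third, we derive the $2\times2$ criterion and find that one of its two inequalities is redundant (see Prop. 3). We also show that 4/5 cannot be increased if some block has size at least 3 (see Prop. 4). The main result does not depend on these last two propositions.

Several ingredients come from [7]: the sufficiency half of Prop. 1, the one-line treatment of the semi-definiteness condition, and the idea of passing to a matrix similar to the test matrix $d$, which preserves $\mathrm{tr}[d^2]$. Examining the sign of $\langle u,v\rangle$ on solutions of $Au+Bv=0$ is the viewpoint of [5]. As we recall it, the intermediate constant $1/\sqrt2$ appears in Monteiro and Todd [3]. We have not checked the full texts of [3, 8], so our detailed comparison is with [7], and we make no priority claim for the value 4/5. No result of these papers is assumed in our proofs.

Below, $e$ is the identity matrix and $g^{-T}:=(g^T)^{-1}$. For symmetric $z$, $\|z\|_\infty$ is the largest absolute value of an eigenvalue of $z$.

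## 2 The Results

Substituting $v=Mu+s$ turns (1) into

$$(A+BM)u=r-Bs. \tag{3}$$

The first proposition gives [7, Cor. 1], which is stated there in the variable $d=(B^*)^{-1}u$. Taking $B$ to be the identity mapping gives [7, Prop. 1].

**Proposition 1** *Let $A,B:\mathcal S\to\mathcal S$ be linear, with $B$ invertible, and fix $r\in\mathcal S$. When $AB^*$ is strictly monotone, (1) has exactly one solution for each monotone linear $M$ and each $s\in\mathcal S$. Otherwise, (1) has no solution for some such $M$ and $s$.*

**Proof.** If $AB^*$ is strictly monotone, so is $(A+BM)B^*=AB^*+BMB^*$. Hence $A+BM$ is invertible and (3) has exactly one solution.

Otherwise, take $d\ne0$ with $\langle d,AB^*d\rangle\le0$, scaled so that $u:=B^*d$ has norm 1. Put $v:=-B^{-1}Au$, so that $\langle u,v\rangle=-\langle d,AB^*d\rangle\ge0$, and define

$$Mw:=\langle u,v\rangle w+\langle u,w\rangle v-\langle v,w\rangle u.$$

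Then $\langle w,Mw\rangle=\langle u,v\rangle\|w\|^2\ge0$ and $Mu=v$. Thus $M$ is monotone and $(A+BM)u=0$, so $A+BM$ is not onto. Since $B$ is onto, some $s$ puts $r-Bs$ outside the range of $A+BM$. ∎

For the AHO direction we use the inequality

$$(\lambda\alpha+\mu\beta)(\alpha+\beta)\ \ge\ 4\alpha\beta\qquad\text{for all real }\alpha,\beta\text{ and all }\lambda,\mu\in[1,9]. \tag{4}$$

[Proof: The difference of the two sides is affine in $(\lambda,\mu)$. At the four corners of $[1,9]^2$ it equals $(\alpha-\beta)^2$, $(\alpha+3\beta)^2$, $(3\alpha+\beta)^2$, and $(\alpha-\beta)^2+8(\alpha+\beta)^2$.]

With 1/2 in place of 4/5, the next proposition is [7, Prop. 2].

**Proposition 2** *Let $x,y\in\mathcal S_{++}$ satisfy at least one of the following:*

*(i) $xy+yx$ is positive semi-definite;*

*(ii) $\|x^{1/2}yx^{1/2}-\omega e\|_\infty\le\frac45\,\omega$ for some $\omega>0$.*

*Then the mappings $A,B$ in (2) are invertible and $AB^*$ is strictly monotone.*

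**Proof.** Fix a nonzero $d\in\mathcal S$. Since $\langle d,AB^*d\rangle=\langle Ad,Bd\rangle$, all the assertions follow once we show that $\langle Ad,Bd\rangle>0$. Under (i), multiplying out gives

$$4\langle Ad,Bd\rangle=\mathrm{tr}[d(xy+yx)d]+2\|y^{1/2}dx^{1/2}\|^2>0.$$

Under (ii), scale $y$ so that $\omega=5$. The eigenvalues $\lambda_1,\dots,\lambda_n$ of $x^{1/2}yx^{1/2}$ then lie in $[1,9]$. Let $p$ be an orthogonal matrix of corresponding eigenvectors, and put $g:=x^{1/2}p$ and $h:=g^Tdg^{-T}$. Then

$$gg^T=x,\qquad g^Tyg=\Lambda:=\mathrm{diag}[\lambda_1,\dots,\lambda_n], \tag{5}$$

so $dy=g^{-T}h\Lambda g^{-1}$ and $xd=ghg^T$. The factors $g$ cancel in the trace, leaving

$$4\langle Ad,Bd\rangle=\langle h\Lambda+\Lambda h^T,\ h+h^T\rangle=\sum_{i,j}(\lambda_jh_{ij}+\lambda_ih_{ji})(h_{ij}+h_{ji}). \tag{6}$$

By (4), this is at least $4\sum_{i,j}h_{ij}h_{ji}=4\,\mathrm{tr}[h^2]=4\,\mathrm{tr}[d^2]>0$. ∎

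This completes the proof of the main result. In particular, under (i) or (ii) the AHO direction exists and is unique for every monotone $M$ and all $r,s$.

The quantitative bound in Tseng's proof is retained as well. Under (ii) we may instead scale $y$ so that the least eigenvalue $\lambda_{\min}$ of $x^{1/2}yx^{1/2}$ equals 1. Undoing the scaling gives $\langle d,AB^*d\rangle\ge\lambda_{\min}\|d\|^2$, and Tseng's hypothesis makes the right side at least $\frac\omega2\|d\|^2$. Also, (ii) depends only on the eigenvalues of $xy$. It is therefore preserved by the substitution $(x,y)\mapsto(pxp^T,p^{-T}yp^{-1})$, with $p$ invertible and block-diagonal, which is used in [2, 7] to reduce Monteiro–Zhang directions to the AHO direction.

We turn to the $2\times2$ criterion [7, Prop. 3].

**Proposition 3** *Let $\mathcal S$ consist of all symmetric $2\times2$ matrices, and let*

$$x=\begin{bmatrix}1&0\\0&a\end{bmatrix},\qquad y=\begin{bmatrix}1&b\\b&c\end{bmatrix},\qquad a>0,\quad c>b^2.$$

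*Then*

$$\min_{\omega>0}\frac{\|x^{1/2}yx^{1/2}-\omega e\|}{\omega}=\left(2-\frac{(1+ac)^2}{(1+ac)^2-2a(c-b^2)}\right)^{1/2}<1. \tag{7}$$

*For $A,B$ in (2), strict monotonicity of $AB^*$ is equivalent to the pair of inequalities*

$$\begin{aligned}c(1-a)^2&<8(1+a)+(3+a)^2(c-b^2),\\ (1+ac)c(1-a)^2&<\big((1+3a)^2+(3+a)^2ac\big)(c-b^2),\end{aligned} \tag{8}$$

*of which the second implies the first.*

**Proof.** Put $z:=x^{1/2}yx^{1/2}$. The left side of (7) is the distance from $e$ to the ray through $z$, which is $(2-\mathrm{tr}[z]^2/\|z\|^2)^{1/2}$. Now (7) follows from $\mathrm{tr}[z]=1+ac$, $\|z\|^2=\mathrm{tr}[z]^2-2\det z$, and $\det z=a(c-b^2)>0$.

For $d=\begin{bmatrix}d_1&d_2\\d_2&d_3\end{bmatrix}$, we expand as in [7] and then complete two squares:

$$\begin{aligned}2\langle Ad,Bd\rangle&=2d_1^2+(3+a)bd_1d_2+(1+a)(1+c)d_2^2+(1+3a)bd_2d_3+2acd_3^2\\ &=2\Big(d_1+\frac{(3+a)b}{4}d_2\Big)^2+2ac\Big(d_3+\frac{(1+3a)b}{4ac}d_2\Big)^2+\delta d_2^2,\end{aligned}$$

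where

$$\delta:=(1+a)(1+c)-\frac{(3+a)^2b^2}{8}-\frac{(1+3a)^2b^2}{8ac}.$$

So $AB^*$ is strictly monotone exactly when $\delta>0$. In (8), the right side minus the left side equals $8\delta+(1+3a)^2b^2/(ac)$ in the first line and $8ac\,\delta$ in the second. Both claims about (8) follow. ∎

For $(a,b,c)=(10,\frac12,\frac3{10})$ we get $\delta=-119/120$, while the minimum in (7) is $\sqrt{14/15}<0.967$. This recovers Tseng's conclusion that the centrality constant cannot exceed $0.9837\ldots$, even for $2\times2$ matrices and the Frobenius norm. For the operator norm and larger blocks, identity (6) gives the exact limit.

**Proposition 4** *Suppose that some block has size at least 3, and let $\frac45<\theta<1$. There are $x,y\in\mathcal S_{++}$ and $\omega>0$ with $\|x^{1/2}yx^{1/2}-\omega e\|_\infty=\theta\omega$ for which $AB^*$, defined by (2), is not strictly monotone. Hence, for each $r$, (1) has no solution for some monotone $M$ and some $s$.*

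**Proof.** It suffices to treat a single $3\times3$ block, since we can pad $x,y$ with an identity matrix and $d$ with zeros. Put $\kappa:=(1+\theta)/(1-\theta)>9$, $t:=\sqrt{(\kappa-3)/2}>\sqrt3$, and

$$\Lambda:=\mathrm{diag}[1,1,\kappa],\qquad h:=\begin{bmatrix}0&t&1\\t&0&0\\-3&0&0\end{bmatrix}.$$

The eigenvalues $0,\pm\sqrt{t^2-3}$ of $h$ are real and distinct. Therefore $h=g^Tdg^{-T}$ for some real invertible $g$ and some nonzero real diagonal $d$. Define $x:=gg^T$ and $y:=g^{-T}\Lambda g^{-1}$. The matrix $x^{1/2}yx^{1/2}$ is similar to $xy=g\Lambda g^{-1}$, so the norm equality holds with $\omega:=(1+\kappa)/2$.

The derivation of (6) used only (5) and $h=g^Tdg^{-T}$, both of which hold here. Thus

$$4\langle d,AB^*d\rangle=8t^2-4(\kappa-3)=0.$$

The last assertion follows from Prop. 1. ∎
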